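# Precision at the Top Only from Pseudo-Labeled Documents

Claude

*Autonomous unpublished manuscript*

## Abstract

When documents are pseudo-labeled by keywords, the area under the ROC curve (AUC) can be optimized without knowing the noise rates or the test class prior. We ask how well precision in the top fraction $q$ of a ranking can be optimized under the same conditions. We first show that label corruption preserves the order that Cohen's kappa, at any fixed prevalence, induces on classifiers. Up to limiting cases, no other continuous monotone metric has this property. We then determine what fraction of the best precision gain in a class can be guaranteed. It is $q$ for AUC, $\Theta(\min\{1,m^2q\})$ for the best loss on $m$ documents, and exactly $1/2$ for the best evaluation metric, attained by kappa. For the best selection rule of any kind it is $2/(1+\sqrt{1+4/(1-q)})$, which tends to the reciprocal of the golden ratio as $q\to0$. We also give estimation error bounds and a guarantee for the $\mathrm F_1$-measure.

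## 1 Introduction

A user who searches for a class of documents can often supply keywords but no labels. Charoenphakdee et al. (2019a) proposed to split unlabeled documents by their similarity to the keywords, to treat the two parts as corrupted positive and negative samples, and to maximize AUC with a symmetric loss. They proved an estimation error bound for AUC. For situations where the class prior is unavailable or may change at test time, they recommended two metrics, AUC and precision at $k$, and they reported both in their experiments.

Their theory covers only the first metric, although a user who reads a short list cares about the second. The goal of this paper is to find out what can be guaranteed for precision at the top when the noise rates and the test prior are all unknown.

Menon et al. (2015) showed that balanced error and AUC can be optimized without the noise rates, and they handled other metrics by estimating those rates. Symmetric losses carry this immunity over to surrogate risks (van Rooyen et al., 2015; Charoenphakdee et al., 2019b). Haddad (2022) proved that discounted cumulative gain tolerates label noise when training and test documents have the same distribution. Methods aimed at the top of the list use clean labels (Clémençon and Vayatis, 2007; Boyd et al., 2012) or a class prior (Kumagai et al., 2026). The ROC convex hull of Provost and Fawcett (2001) postpones the choice of a model until the test conditions are known. To our knowledge, no earlier result gives a constant-factor guarantee for one model chosen without this information.

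Our starting point is that balanced error belongs to a one-parameter family of immune metrics, given by Cohen's kappa. The geometry of this family is known. Its level sets are those of the $m$-estimate in rule learning (Fürnkranz and Flach, 2005), and Piérard et al. (2026) characterize kappa-type orderings by their equal treatment of uninformative classifiers. We show that immunity to corruption also singles out this family, and that a suitable member controls the top of the list. We then prove matching upper and lower bounds for four kinds of methods (Table 1).

**Table 1:** Guaranteed fraction of the best precision gain in the top fraction $q\le1/2$.

| Method | Guarantee | Limit as $q\to0$ |
|---|---|---|
| AUC (optimal among immune losses) | $q$ | $0$ |
| Best loss on $m$ documents | $\Theta(\min\{1,m^2q\})$ | $0$ |
| Best evaluation metric (kappa) | $1/2$ | $0.5$ |
| Best selection rule (Algorithm 1) | $2/(1+\sqrt{1+4/(1-q)})$ | $0.618\ldots$ |

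## 2 Preliminaries

This section fixes the notation and reviews the metrics that we use.

### 2.1 Notation

Let $P$ and $N$ be the distributions of positive and negative documents on $\mathcal X$, and let $p_t=tP+(1-t)N$. A classifier $f:\mathcal X\to[0,1]$ accepts a document $x$ with probability $f(x)$. Its false positive rate, its true positive rate and their difference are
$$u=\mathbb E_N f,\qquad v=\mathbb E_P f,\qquad h=v-u.$$

Following Charoenphakdee et al. (2019a), pseudo-positive and pseudo-negative documents are drawn independently from $p_\theta$ and $p_{\theta'}$, where $0\le\theta'<\theta\le1$. Put $\gamma=\theta-\theta'$. A tilde marks a quantity computed as if the pseudo-labels were correct, so
$$\tilde u=u+\theta'h,\qquad \tilde v=u+\theta h,\qquad \tilde h=\gamma h.\tag{1}$$

We take this model as given. Actual keyword labelers can violate it (Dong et al., 2023; Lang et al., 2024).

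### 2.2 Precision at the Top

Fix $q\in(0,1/2]$ and write $\bar q=1-q$. Test documents follow $p_\rho$ for some $\rho\in(0,1)$. The *gain* $G_\rho$ of a ranking is the proportion of positives in its top fraction $q$, minus the proportion $\rho$ achieved by a random ranking. A classifier ranks accepted documents first and breaks ties at random. Its AUC is $(1+h)/2$.

### 2.3 Cohen's Kappa

For $w\in(0,1)$, let $e_w=(1-w)u+w(1-v)$ be the error rate at prevalence $w$. The kappa coefficient (Cohen, 1960) at this prevalence is
$$\kappa_w=\frac{2w(1-w)h}{e_w+2w(1-w)h}\in[-1,1].\tag{2}$$
The denominator equals $w+(1-2w)\big((1-w)u+wv\big)$, which is at least $\min\{w,1-w\}$. Here $w$ is chosen by the user and need not be a true class prior.

## 3 Problem Formulation

An instance consists of $P,N,\theta,\theta'$ and a finite class $\mathcal F$ of classifiers, at least one of which has $h>0$. A *selection rule* sees $\mathcal F$, $p_\theta$ and $p_{\theta'}$, and returns $\hat f\in\mathcal F$. It does not see the numbers $\theta,\theta',\rho$. Its *guarantee* is the largest $\alpha$ such that
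$$G_\rho(\hat f)\ge\alpha\max_{f\in\mathcal F}G_\rho(f)\qquad\text{for every instance and every }\rho.$$
A guarantee $\alpha\in[0,1]$ for the gain implies the same guarantee for precision itself. A rule that optimizes a criterion must satisfy the inequality for every optimizer.

A *metric* is a function $\Psi(u,v)$, and it selects by maximizing $\Psi(\tilde u,\tilde v)$. It is *immune* if corruption never turns a strict preference between two classifiers into the opposite strict preference.

A *loss on $m$ documents* is a fixed function of the decisions on $m$ independent documents, each drawn from $p_\theta$ or $p_{\theta'}$. Its negative risk is a metric that is a polynomial of degree at most $m$. Every pairwise loss, symmetric or not, has $m=2$.

Our positive results also hold for infinite classes whenever the optimum is attained. In particular, given a class $\mathcal G$ of scoring functions, we may let $\mathcal F$ consist of all their thresholdings, with randomization at ties. The top-$q$ set of each $g\in\mathcal G$ then lies in $\mathcal F$, so $\hat f$ competes with the best scoring function for every $\rho$.

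Our negative results concern selection from a worst-case class. If $\mathcal G$ contains the Bayes-optimal ranking, for example, maximizing AUC over $\mathcal G$ loses nothing.

## 4 Proposed Framework

We keep the pseudo-labeling step and change the objective. All proofs are in Appendix A.

### 4.1 Kappa Optimization from Corrupted Labels

For a classifier with $h>0$, define
$$z=(a,b)=\Big(\frac uh,\frac{1-v}h\Big),\qquad \mu(z)=1+a+b=\frac1h,\qquad L_w(z)=(1-w)a+wb.$$
The map $(u,v)\mapsto z$ is a homeomorphism from $\Delta=\{0\le u<v\le1\}$ onto $[0,\infty)^2$. By (1) and (2),
$$\tilde z=\frac{z+(\theta',1-\theta)}{\gamma},\qquad \frac1{\kappa_w}=1+\frac{L_w(z)}{2w(1-w)}.\tag{3}$$
In these coordinates corruption is a translation followed by a dilation, and the level sets of kappa are parallel lines.

**Theorem 1 (Immunity).** For every $w\in(0,1)$ and all classifiers $f,f'$, the differences $\tilde\kappa_w(f)-\tilde\kappa_w(f')$ and $\kappa_w(f)-\kappa_w(f')$ have the same sign.

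Symmetric losses fit this objective directly. If $\ell:\mathbb R\to[0,1]$ satisfies $\ell(t)+\ell(-t)=1$, then $f=\ell(-g)$ has $u=\mathbb E_N\ell(-g)$ and $1-v=\mathbb E_P\ell(g)$. As usual for a ratio (Dinkelbach, 1967), maximizing (2) reduces to a sequence of cost-sensitive problems.

The converse needs neither differentiability nor any assumed algebraic form.

**Theorem 2 (Uniqueness).** Let $\Psi:\Delta\to\mathbb R$ be continuous, with $\Psi(u,v)>\Psi(u',v')$ whenever $u<u'$ and $v>v'$. Then $\Psi$ is immune if and only if it is a strictly decreasing function of $L_w$ for some $w\in[0,1]$.

For $0<w<1$, such a metric orders classifiers as $\kappa_w$ does, and $w=1/2$ gives balanced accuracy. The endpoints $w=0$ and $w=1$ order classifiers by their positive and negative predictive values, respectively.

### 4.2 Optimizing Precision at the Top

Our simplest proposal is to maximize $\tilde\kappa_q$, that is, to set the nominal prevalence equal to the fraction of the list that will be read.

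Algorithm 1 does better by measuring each classifier against the purest one in the class. Its subtraction of $a_0$ is a class-restricted form of maximal denoising (Blanchard et al., 2016). Let
$$\alpha_q=\frac{2}{1+\sqrt{1+4/\bar q}},\qquad\text{so that}\qquad 1+\frac{\alpha_q}{\bar q}=\frac1{\alpha_q}.\tag{4}$$

> **Algorithm 1: A selection algorithm**
>
> **Input:** the fraction $q$ and the rates $(\tilde u,\tilde v)$ of each $f\in\mathcal F$.
>
> 1. Discard the classifiers with $\tilde h\le0$. Compute $(\tilde a,\tilde b)$ for the others, and set $a_0=\inf\tilde a$.
> 2. Set $A=(\tilde a-a_0)/q$ and $B=\max\{A,\ (\tilde b+1+a_0)/\bar q\}$.
> 3. Return a minimizer of $J=(1-\alpha_q)A+\alpha_qB$.

### 4.3 Optimizing the $\mathrm F_1$-measure

When the prior $\rho$ is known, Charoenphakdee et al. (2019a) accept the top fraction $\rho$. This can lose a constant even for the optimal ranking. Suppose that half of the positives are recognizable and the rest look like negatives. Accepting that half gives $\mathrm F_1=2/3$, whereas their threshold gives $\mathrm F_1\to1/2$ as $\rho\to0$.

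Kappa is known to approach $\mathrm F_1$ for rare classes (Hripcsak and Rothschild, 2005). Together with Theorem 1, this yields a nearly optimal threshold without the noise rates.

**Corollary 3.** If $\hat f$ maximizes $\tilde\kappa_\rho$ over $\mathcal F$, then under $p_\rho$,
$$1-\mathrm F_1(\hat f)\le\frac{1+\rho}{1-\rho}\,\min_{f\in\mathcal F}\big(1-\mathrm F_1(f)\big).$$

## 5 Theoretical Analysis

We first express the gain in the coordinates of Section 4.1. For $\tau\in\mathbb R$, define
$$c_\tau(z)=\max\Big\{\frac{a+\tau}{q},\ \frac{b+1-\tau}{\bar q}\Big\}.$$

**Lemma 4.** Let $s=u+\rho h$ and $\tau=(\rho-\theta')/\gamma$. Then
$$G_\rho(f)=\frac{\rho(1-\rho)}{q}\cdot\frac{h}{\max\{s/q,\ (1-s)/\bar q\}}.$$
If $h>0$, both terms of $c_\tau(\tilde z)$ are positive, and
$$G_\rho(f)=\frac{\rho(1-\rho)}{q\,c_\rho(z)}=\frac{\rho(1-\rho)}{q\gamma\,c_\tau(\tilde z)}.$$

The three unknowns thus affect comparisons only through $\tau$. If the test distribution is a known mixture of the two pseudo-labeled sets, then $\tau$ is known and the gain can be maximized exactly. Otherwise one classifier must serve every feasible $\tau$.

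**Theorem 5 (Optimal guarantees).** Let $0<q\le1/2$.

1. AUC has guarantee exactly $q$. No immune loss, on any number of documents, has a larger guarantee.
2. For $m\ge2$, the best guarantee of a loss on $m$ documents lies between
$$\frac{m^2q\bar q}{2m^2q\bar q+10}\qquad\text{and}\qquad\min\Big\{\frac12,\ \frac{4m^2q}{\bar q}\Big\}.$$
3. The metric $\kappa_q$ has guarantee $1/2$. No metric has a larger guarantee, whether or not it is immune or continuous.
4. Algorithm 1 has guarantee $\alpha_q$. No selection rule has a larger guarantee, even if it is randomized and only has to succeed with probability greater than $1/2$.

By part 2, lists of order $q^{-1/2}$ documents are necessary and sufficient for a loss to give a constant guarantee. By parts 3 and 4, when $q<1/2$ no method that scores each classifier separately is optimal.

Next we turn to finite samples. Let $\hat u,\hat v$ be the empirical versions of $\tilde u,\tilde v$, computed from samples of sizes $n_{\rm CN},n_{\rm CP}$. Let $\mathfrak R_{\rm CN},\mathfrak R_{\rm CP}$ be the corresponding Rademacher complexities of $\mathcal F$. The standard Rademacher bound (Mohri et al., 2018, Theorem 3.3), applied to both signs and both samples, gives the following.

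**Lemma 6 (Uniform deviation bound).** With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies $|\hat u-\tilde u|\le\varepsilon$ and $|\hat v-\tilde v|\le\varepsilon$, where
$$\varepsilon=\max_{i\in\{\mathrm{CP},\mathrm{CN}\}}\Big(2\mathfrak R_i+\sqrt{\frac{\log(4/\delta)}{2n_i}}\Big).$$

**Theorem 7 (Estimation error bound).** On the event of Lemma 6, the following hold for all $f\in\mathcal F$.

1. For $w\le1/2$, a maximizer $\hat f$ of the empirical corrupted kappa satisfies
$$\kappa_w(f)-\kappa_w(\hat f)\le\frac{16\varepsilon}{w(\theta-\theta')}.$$
2. Replace each pair of rates by $(\hat u+\varepsilon,\hat v-\varepsilon)$ and discard the pairs outside $\Delta$. Choose $\hat f$ by maximizing $\kappa_q$ or by Algorithm 1, and return a constant classifier if nothing remains. Then, with $\alpha=1/2$ or $\alpha=\alpha_q$ respectively,
$$G_\rho(\hat f)\ge\alpha\Big(G_\rho(f)-\frac{5\varepsilon}{q(\theta-\theta')}\Big)\qquad\text{for all }\rho.$$

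The gap $\theta-\theta'$ enters as it does in the AUC bound of Charoenphakdee et al. (2019a). The additional factor $1/q$ cannot be avoided.

**Proposition 8.** Let $0<\beta<1$, $q\le\beta/16$ and $\gamma\le1/2$. Consider any rule that sees at most $\beta^2/(64q^2\gamma^2)$ documents. There is an instance with gap $\gamma$ and two classifiers, whose best gain at $\rho=q$ is at least $1/8$, on which the rule obtains at most a fraction $\beta$ of that gain with probability at least $1/4$.

## 6 Numerical Illustration

Table 2 is a direct calculation for two hypothetical classifiers. It uses $q=0.01$ and the proportions $(\theta,\theta')=(0.74,0.07)$ that Charoenphakdee et al. (2019a) report for 20 Newsgroups. Corrupted AUC prefers the first classifier. Corrupted kappa prefers the second, whose top list contains only positives at both priors.

**Table 2:** Corrupted scores and clean precision in the top 1%.

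| $(u,v)$ | Corrupted AUC | $\tilde\kappa_{0.01}$ | Precision, $\rho=0.11$ | Precision, $\rho=0.02$ |
|---|---|---|---|---|
| $(0.4,\,1)$ | **0.701** | 0.018 | 0.236 | 0.049 |
| $(0,\,0.5)$ | 0.668 | **0.139** | 1 | 1 |

## 7 Conclusion

With unknown noise rates and an unknown test prior, precision at the top can be optimized within a constant factor, and we determined the best constant. AUC and every other pairwise loss lose a factor that grows as $q\to0$. Cohen's kappa is immune to corruption and attains the best guarantee available to any metric.

## A Proofs

Any finite list of rate pairs $(u_i,v_i)$ occurs in some instance: take product measures on $\{0,1\}^d$ and let the classifiers be the coordinates. We use this fact without further comment.

### A.1 Proof of Theorem 1

The denominators in (2) are positive, so $\kappa_w(f)-\kappa_w(f')$ has the sign of $he_w'-h'e_w$. By (1),
$$\tilde e_w=e_w+\big((1-w)\theta'+w(1-\theta)\big)h.$$
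Hence $\tilde h\tilde e_w'-\tilde h'\tilde e_w=\gamma(he_w'-h'e_w)$. ∎

### A.2 Proof of Theorem 2

Sufficiency follows from (3). For necessity, use the coordinates $(a,\mu)$, in which the interior of $\Delta$ is the convex set $D=\{0<a<\mu-1\}$. Let $\Gamma$ be the group of maps $(a,\mu)\mapsto(\sigma a+t,\sigma\mu)$ with $\sigma>0$. The corruptions with $0<\theta'<\theta<1$ form the open subset $\{0<t<\sigma-1\}$ of $\Gamma$, and they map $D$ into $D$.

*Step 1: each such corruption $T$ preserves the sign of $\Psi(z)-\Psi(z')$ on $D$.* By monotonicity, $\Psi$ takes both larger and smaller values arbitrarily near every point of $D$. The same holds for $\Psi\circ T$. If exactly one of $\Psi(z)-\Psi(z')$ and $\Psi(Tz)-\Psi(Tz')$ were zero, a small move of $z$ would give them opposite signs. Immunity excludes opposite signs.

*Step 2: every $S\in\Gamma$ preserves this sign, provided that $z,z',Sz,Sz'\in D$.* For $\lambda\in[0,1]$, the map $S_\lambda=(1-\lambda)\mathrm{id}+\lambda S$ lies in $\Gamma$ and sends $z,z'$ into $D$. Fix $T$ as in Step 1. For $\lambda'$ near $\lambda$, the map $T'=TS_{\lambda'}S_\lambda^{-1}$ is also such a corruption, and $T'S_\lambda=TS_{\lambda'}$. By Step 1, the sign of $\Psi(S_\lambda z)-\Psi(S_\lambda z')$ is locally constant in $\lambda$, hence constant.

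*Step 3: horizontal segments.* By Step 2, the sign of $\Psi(a+\delta\mu,\mu)-\Psi(a,\mu)$ depends only on $\delta$, as long as both points lie in $D$. Suppose that it vanishes for some $\delta>0$. Splitting the move into $n$ equal steps shows that it vanishes for every $\delta/n$. By continuity, $\Psi$ then depends only on $\mu$, and we go to Step 5. Otherwise $\Psi$ is injective, hence strictly monotone, on every horizontal segment.

*Step 4: the level sets are parallel lines.* Fix $(a_0,\mu_0)\in D$. By the intermediate value theorem, for $r$ near $1$ there is a unique $\psi(r)$ with
$$\Psi(a_0+\mu_0\psi(r),\,r\mu_0)=\Psi(a_0,\mu_0),$$
and $\psi(r)\to0$ as $r\to1$. Step 2 gives $\Psi(a+\mu\psi(r),r\mu)=\Psi(a,\mu)$ whenever both points lie in $D$.

Apply the moves for $r$ and $r'$ to $(a_0,\mu_0)$ in both orders. Horizontal injectivity gives
$$\psi(r)+r\psi(r')=\psi(r')+r'\psi(r).$$
Thus $\psi(r)=\nu(r-1)$ for a constant $\nu$. So $\Psi$ is locally constant along each line $a-\nu\mu=\text{const}$. Since $D$ is convex, $\Psi$ is a function of $a-\nu\mu$.

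*Step 5: signs.* In both cases $\Psi=\varphi(\beta_1a+\beta_2b)$ on $D$, with $(\beta_1,\beta_2)\ne0$. The function $\varphi$ is continuous and has no local extremum, so it is strictly monotone. We choose the signs so that it decreases. Now $\Psi$ is nonincreasing in $u$, and
$$\partial_u(\beta_1a+\beta_2b)=\frac{\beta_1v+\beta_2(1-v)}{h^2}.$$
Letting $v\to1$ and $v\to0$ gives $\beta_1,\beta_2\ge0$. Normalize their sum to one, and extend the representation to $\Delta$ by continuity. ∎

### A.3 Proof of Corollary 3

With $s=u+\rho h$, we have $1-\mathrm F_1=e_\rho/(\rho+s)$ and $1-\kappa_\rho=e_\rho/(\rho+s-2\rho s)$. Since $0\le s\le1$,
$$1-\mathrm F_1\le1-\kappa_\rho\le\frac{1+\rho}{1-\rho}(1-\mathrm F_1).$$
By Theorem 1, $\hat f$ minimizes the middle term. ∎

### A.4 Proof of Lemma 4

The accepted documents have mass $s$. If $s\ge q$, the precision is $\rho v/s$, so the gain is $\rho(1-\rho)h/s$.

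If $s<q$, the bottom fraction $\bar q$ is a random part of the rejected documents. The precision is then $\big(\rho-\bar q\rho(1-v)/(1-s)\big)/q$, so the gain is $\rho(1-\rho)\bar qh/(q(1-s))$. This proves the first formula.

The rest follows from
$$s/h=a+\rho=\gamma(\tilde a+\tau),\qquad (1-s)/h=b+1-\rho=\gamma(\tilde b+1-\tau).\qquad∎$$

### A.5 Proof of Theorem 5: Attainability

Each of our rules selects a classifier with $\tilde h>0$, and classifiers with $\tilde h\le0$ have nonpositive gain. By Lemma 4, it suffices to work with a set $Z\subset[0,\infty)^2$ of observed points and a number $\tau$ for which both terms of $c_\tau$ are nonnegative on $Z$.

We drop the tildes. Let $\hat z$ be the selected point, let $z^*\in Z$ be arbitrary, and put $C=c_\tau(z^*)$.

The two terms of $c_\tau$, weighted by $q$ and $\bar q$, add up to $\mu$. Their unweighted sum $\Sigma$ equals $L_q/(q\bar q)$ plus a constant. Therefore
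$$\mu\le c_\tau\le\mu/q,\qquad \Sigma/2\le c_\tau\le\Sigma.\tag{5}$$

**Parts 1 and 3.** AUC minimizes $\mu$, and $\kappa_q$ minimizes $\Sigma$. By (5), $c_\tau(\hat z)\le C/q$ and $c_\tau(\hat z)\le2C$, respectively.

**Part 2.** We approximate the identity by the reciprocal of a polynomial, a classical device (see Levin and Saff, 1988). With $T_m$ the Chebyshev polynomial, let
$$r(t)=\frac{1-T_m(1-2t)}{2m^2t},\qquad W(t)=\frac{1-r(t)}t.$$
The function $r$ is a polynomial with $r(0)=1$, so $W$ is a polynomial of degree $m-2$. For $t=\sin^2\phi\in(0,1)$, we have $r(t)=\sin^2(m\phi)/(m^2\sin^2\phi)<1$.

The identity $m^2\csc^2(m\phi)=\sum_{j=0}^{m-1}\csc^2(\phi+j\pi/m)$ gives
$$\frac1{W(t)}-t=\Big(\sum_{j=1}^{m-1}\csc^2(\phi+j\pi/m)\Big)^{-1}\in\Big[0,\frac{10}{m^2}\Big],$$
where an infinite sum has reciprocal zero. The upper bound holds because two of the $m$ angles lie within $\pi/m$ of a multiple of $\pi$, and at least one of these has $j\ne0$.

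Take $\Psi=h\,W(q+(1-2q)u)$. Replacing each monomial by a product of decisions shows that $-\Psi$ is the risk of a loss on one pseudo-positive and $m-1$ pseudo-negative documents. The sign of $\Psi$ is that of $h$. For $h>0$, we have $(q+(1-2q)u)/h=L_q+q$, so
$$L_q+q\le1/\Psi\le L_q+q+10\mu/m^2.$$
Hence $L_q(\hat z)\le L_q(z^*)+10\mu(z^*)/m^2$, and (5) gives
$$c_\tau(\hat z)\le\Big(2+\frac{10}{m^2q\bar q}\Big)C.$$

**Part 4.** Put $\alpha=\alpha_q$ and $t=\tau+a_0\ge0$. On $Z$ we have
$$c_\tau=\max\{A+t/q,\ B-t/\bar q\},\qquad 0\le A\le B.$$
Consequently $t/q\le C$, and
$$J(\hat z)\le J(z^*)\le C-(1-\alpha)t/q+\alpha t/\bar q.$$
At $\hat z$, the inequalities $A\le J$ and $\alpha B\le J$, together with (4), yield
$$A+\frac tq\le C+\frac{\alpha t}{q\bar q}\le\Big(1+\frac\alpha{\bar q}\Big)C=\frac C\alpha,\qquad B-\frac t{\bar q}\le\frac C\alpha.$$
Thus $c_\tau(\hat z)\le C/\alpha$. ∎

### A.6 Proof of Theorem 5: Optimality

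**Part 1.** Write an immune polynomial as $\Psi(u,h)$, and let $T(u,h)=(u+\theta'h,\gamma h)$. At each interior point of $\Delta$, the gradients of $\Psi$ and $\Psi\circ T$ are linearly dependent. Otherwise some direction would increase one function and decrease the other.

Suppose that $\Psi_u\ne0$ at an interior point $(u_0,h_0)$, and let $r=\Psi_h/\Psi_u$ there. At $(U,H)=T(u_0,h_0)$, the dependence reads
$$(U-u_0-rh_0)\Psi_u(U,H)+H\Psi_h(U,H)=0.$$
As $T$ varies, $(U,H)$ fills an open set, so this is a polynomial identity. By Euler's formula, every homogeneous part of $\Psi$ of positive degree about $(u_0+rh_0,0)$ vanishes. Then $\Psi$ is constant, a contradiction. So $\Psi$ depends only on $h$.

For $0<h\le q$, such a metric ties the classifiers with $u=1-h$ and $u=q-\rho h$. By Lemma 4, the first has at most $q/(1-h)$ times the gain of the second. Let $h\to0$.

**Part 2.** The bound $1/2$ follows from part 3. For the other bound, write $\Psi=\sum_jh^jW_j(u)$, where $\deg W_j\le m-j$. Take $\theta'=0$ and $\gamma$ small, so that a classifier receives the score $\sum_j(\gamma h)^jW_j(u)$.

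If $W_0$ is not constant, a classifier with $h=0$ can be made to beat one with $h>0$, so there is no positive guarantee. If $\Psi$ is constant, a tie gives the same conclusion.

Otherwise let $W=W_j$ be the first nonzero coefficient with $j\ge1$. If $W$ is negative somewhere on $[0,1)$, a classifier with $h=0$ again wins. We may therefore assume that $0\le W\le1$ on $[0,1]$, with maximum $1$.

Markov's inequality states that $\max|Q'|\le2d^2\max|Q|$ on $[0,1]$ for a polynomial $Q$ of degree $d$. Applied to $W-1/2$, it gives $|W'|\le(m-1)^2$. Hence some $u_1\in[1/(2m^2),1)$ has $W(u_1)>1/2$.

Put $\eta=(1-u_1)/2$, and consider classifiers $f_1,f_2$ with $(u,h)=(u_1,2\eta)$ and $(0,\eta)$. Since $(2\eta)^jW(u_1)>\eta^jW(0)$, the loss selects $f_1$ for small $\gamma$. However, $c_\rho(z_1)\ge u_1/(2\eta q)$, while $c_\rho(z_2)\to1/(\eta\bar q)$ as $\rho\to0$. The guarantee is therefore at most $2q/(\bar qu_1)\le4m^2q/\bar q$.

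**Part 3.** We construct a cycle of observed points in which each point can be almost twice as good as the next. Fix $\lambda\in(0,1)$ and put $d=1-2q$. For $z=(a,b)\in(0,\infty)^2$, define
$$z^\pm=z\pm\lambda\mu(z)(-q,\bar q).$$
These moves preserve $L_q$ and multiply $\mu$ by $1\pm\lambda d$.

Suppose that $z'\in\{z^+,z^-\}$ lies in $(0,\infty)^2$, and set $\tau=q\mu(z)-a$. Both terms of $c_\tau(z)$ equal $\mu(z)$, and those of $c_\tau(z')$ are $(1+\lambda)\mu(z)$ and $(1-\lambda)\mu(z)$ in some order.

This situation arises in a valid instance. Let $(a_0,b_0)$ be the coordinatewise minimum of $z$ and $z'$, and set
$$\gamma=\frac1{1+a_0+b_0},\qquad\theta'=\gamma a_0,\qquad\theta=1-\gamma b_0,\qquad\rho=\gamma(\tau+a_0).$$
The clean points given by (3) are nonnegative, and positivity of the four terms gives $0<\rho<1$. In this instance the gain of $z'$ is $1/(1+\lambda)$ times that of $z$.

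It remains to find a cycle of moves. If $d=0$, take $a=b$ large and use $z\to z^+\to z$.

If $d>0$, the line $L_q=\Lambda$ meets the open quadrant in the points with $\mu\in(1+\Lambda/\bar q,\,1+\Lambda/q)$. As $\Lambda\to\infty$, the ratio of these endpoints tends to $(1+d)/(1-d)$. For large $\Lambda$, the range therefore contains an interval
$$I=[(1-\lambda d)\mu_0,\ (1+\lambda d)\mu_0).$$
On $I$, move to $z^+$ if $\mu<\mu_0$ and to $z^-$ otherwise. In the coordinate $\log\mu$, this is a rotation by $\log(1+\lambda d)$ of a circle of length $\log(1+\lambda d)-\log(1-\lambda d)$. The ratio $\log(1+\lambda d)/\log(1-\lambda d)$ is continuous and strictly monotone in $\lambda$. It is thus rational for values of $\lambda$ arbitrarily close to $1$, and for these the rotation is periodic.

Given any metric, take a point $z$ of the cycle with the smallest score, and let $z'$ be its successor. Then $z'$ maximizes the metric over $\{z,z'\}$, so the guarantee is at most $1/(1+\lambda)$. Let $\lambda\to1$.

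**Part 4.** Put $\alpha=\alpha_q$ and note that $q\le1/2\le\alpha$. Take clean labels and the points
$$z_1=(0,\ 1/\alpha-1),\qquad z_2=(q/\bar q,\ 0).$$
As $\rho\downarrow0$, we have $c_\rho(z_1)\to1/(\alpha\bar q)$ and $c_\rho(z_2)\to1/\bar q$. As $\rho\uparrow q/\alpha$, we have $c_\rho(z_1)\to1/\alpha$ and, by (4),
$$c_\rho(z_2)\to1/\bar q+1/\alpha=1/\alpha^2.$$
Each point thus obtains a fraction tending to $\alpha$ in one of the two limits. A rule does not see $\rho$, and it returns one of the two points with probability at least $1/2$. ∎

### A.7 Proof of Theorem 7

**Part 1.** Apply the inverse of (1) to the empirical rates:
$$u^\circ=\frac{\theta\hat u-\theta'\hat v}{\gamma},\qquad v^\circ=\frac{(1-\theta')\hat v-(1-\theta)\hat u}{\gamma}.$$
These lie within $\eta=2\varepsilon/\gamma$ of $u$ and $v$. We may assume $\eta\le w/2$, since otherwise the bound exceeds $2$.

Replacing $(u,v)$ by $(u^\circ,v^\circ)$ changes the numerator and the denominator of (2) by at most $\eta$ each. The denominator stays at least $w/2$, so $|\kappa_w^\circ-\kappa_w|\le4\eta/w$. The argument of A.1 needs only positive denominators, so $\hat f$ maximizes $\kappa_w^\circ$. Its regret is therefore at most $8\eta/w$.

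**Part 2.** Let primes mark quantities computed from $u'=\hat u+\varepsilon$ and $v'=\hat v-\varepsilon$, and put $\xi=\varepsilon/(q\gamma)$. We have $u'\in[\tilde u,\tilde u+2\varepsilon]$ and $v'\in[\tilde v-2\varepsilon,\tilde v]$.

The output has nonnegative gain, so we may assume $G_\rho(f)>\xi$. By Lemma 4 this implies $\tilde h>4\varepsilon$, so $f$ is retained.

Every retained classifier has $z'\ge\tilde z$ coordinatewise. Hence both terms of $c_\tau(z')$ are positive, and
$$G':=\frac{\rho(1-\rho)}{q\gamma\,c_\tau(z')}\le G_\rho.$$
Applying A.5 to the points $z'$ gives $G_\rho(\hat f)\ge G'(\hat f)\ge\alpha G'(f)$.

It remains to bound $G'(f)$. We have $s=(1-\tau)\tilde u+\tau\tilde v$ and $|\tau|+|1-\tau|\le2/\gamma$. Thus $s'=(1-\tau)u'+\tau v'$ satisfies $|s'-s|\le4\varepsilon/\gamma$. The quantity $M=\max\{s/q,(1-s)/\bar q\}$ is at least $1$, so $M'\le(1+4\xi)M$. Using $h'\ge\tilde h-4\varepsilon$, $\rho(1-\rho)\le1/4$ and $G_\rho\le1$, we obtain
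$$G'(f)=\frac{\rho(1-\rho)h'}{q\gamma M'}\ge\frac{G_\rho(f)-\xi}{1+4\xi}\ge G_\rho(f)-5\xi.\qquad∎$$

### A.8 Proof of Proposition 8

Let $t=2q/\beta\le1/8$, $\theta=(1+\gamma)/2$ and $\theta'=(1-\gamma)/2$. On $\{1,2,3\}$, take
$$P=(1/2,\ 1/2-t,\ t),\qquad N=(0,\ t,\ 1-t).$$
For $i=1,2$, let $f_i$ accept only the point $i$. At $\rho=q$, Lemma 4 gives $G_\rho(f_1)\ge\bar q/4\ge1/8$ and $G_\rho(f_2)\le q\bar q/(2t)=\beta\bar q/4$.

Obtain a second instance by exchanging the points $1$ and $2$ in $P$ and $N$. Under either corrupted distribution, the probabilities of these two points are at least $1/8$ and differ by $\gamma t$. The Kullback–Leibler divergence between the instances is therefore at most $8\gamma^2t^2$ per document, and at most $1/2$ in total. By Pinsker's inequality, the total variation distance is at most $1/2$. On one of the two instances, the rule returns the worse classifier with probability at least $1/4$. ∎
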